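# Spectral Gaps of Hessian Alignment Matrices on Rigidly Connected Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hessian LLE recovers the coordinates of a data set from the null space of an alignment matrix. Ye and Zhi proved that this null space is correct when every neighborhood is linked by rigid connections to a full spanning subcollection. We show that this condition gives no polynomial lower bound on the spectral gap, even for random data. We take $N$ random points on a line, or in a thin tube in $\mathbb R^d$, and a sliding chain of $k$-point neighborhoods. Here $k$ is fixed and coprime to $d(d+1)/2$, and $n=k-\binom{d+2}{2}$ is positive. If $n\ge2$ and the chain is completed inside one of its neighborhoods, the gap is exponentially small in $N$. If arbitrary neighborhoods may be added, the cost of a polynomial gap depends on parity. For even $n$, a bounded number suffices. For odd $n$, order $N/\log^2N$ are necessary and sufficient.

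*Keywords:* Hessian LLE, Alignment Matrix, Spectral Gap, Lyapunov Exponent

## 1. Introduction

Manifold learning seeks coordinates $\tau_1,\dots,\tau_N\in\mathbb R^d$ for data lying on a $d$-dimensional manifold. Several methods compute coordinates on small neighborhoods and assemble them into a positive semidefinite matrix $\Phi$. The null space of $\Phi$ should be the space $\mathcal L\subset\mathbb R^N$ of affine functions of the $\tau_j$. Hessian LLE [2] and Local Tangent Space Alignment (LTSA) [3] are of this kind.

For Hessian LLE, Ye and Zhi [1] call a collection of neighborhoods *full spanning* if $\mathsf{null}(\Phi)=\mathcal L$. They prove that this holds whenever every neighborhood is joined to a full spanning subcollection by a path of *rigid connections* [1, Theorem 3.3]. They obtain such a subcollection from nested subsets of a single neighborhood [1, (21)]. Their recovery result assumes exact local coordinates [1, Theorem 3.4].

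With rounded or approximate local coordinates, one also needs a lower bound on the *gap* $\lambda_{d+2}(\Phi)$. For LTSA, such bounds are given in [4, 5]. For Hessian LLE, the conclusion of [1] proposes a spectral analysis. Later work has examined the limiting operator [6] and the local weights [7], but we know of no published estimate of the gap under the conditions of [1].

In this paper, we determine how far those conditions are from ensuring stability on a chain of neighborhoods. The model is given in Section 2. In the simplest case, $d=1$, the points are uniformly distributed on an interval and the neighborhoods are all windows of $k$ consecutive points, with $k\ge4$ fixed. Adding $k-3$ nested subsets of one window makes this collection full spanning. With probability close to one, the following statements hold.

1. If $k\ge5$, the best gap obtainable by adding subsets of one window is $e^{-(\gamma+o(1))N}$, with $\gamma>0$ (Theorem 4.1).
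2. If $k$ is odd, $k-3$ suitably placed neighborhoods give a gap of at least $N^{-C}$. If $k$ is even, the best gap obtainable with $m\ge k-3$ additional neighborhoods is $\exp(-\Theta(\sqrt{N/m}))$, up to polynomial factors (Theorem 4.2).
3. If $k\ge5$ and the first window is completed, an exponentially small error in one local coordinate makes the output asymptotically uncorrelated with the true coordinate (Theorem 4.3).

The theorems also cover thin tubes in every dimension $d$, provided that $k$ is coprime to $d(d+1)/2$.

The mechanism is known from disordered wires. The scale $N/\log^2N$ goes back to Dyson [8], and Kotowski and Virág [9] proved it for general scalar chains. The dependence on the parity of the number of channels was found in physics; see [10, 11]. To bring Hessian LLE into this setting, we must show that its transfer matrices satisfy no hidden algebraic constraint, although they are dependent and highly structured. This is Theorem 3.1. We then pass from a submersion to distinct Lyapunov exponents, as is done for example in [12]. We also use the splitting technique of [13] and a scalar fluctuation argument in the spirit of [14].

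Section 2 describes the model and reduces it to a recurrence. Section 3 analyzes the transfer matrices. The main theorems are proved in Section 4, followed by examples in Section 5 and a conclusion in Section 6.

**Notation.** Eigenvalues $\lambda_i$ are in increasing order and singular values $\sigma_a$ in decreasing order. The matrix of $a\times a$ minors of $A$ is $\wedge^aA$. "Generic" means outside a proper algebraic subset, and "with high probability" means with probability tending to one. Positive constants $c,C$ may change from line to line. They depend only on $d$, $k$, the sampling law and any tolerance $\varepsilon$ in the statement. We write $X=O_\psi(1)$ if $\mathbb Ee^{|X|/C}\le2$. This property is preserved by sums of boundedly many terms.

## 2. Hessian Alignment on a Chain

Put $q=d(d+1)/2$. For a list $x=(x_1,\dots,x_k)$ of points in $\mathbb R^d$, let $X$ have rows $[1,x_j^T]$, and let the rows of $Y$ list the $q$ quadratic monomials of the $x_j$. Set $Z=(I-XX^\dagger)Y$. The discrete Hessian operator of [1] is $H=Z^\dagger$. The alignment matrix of a collection is the sum of the projections $H^\dagger H$ of its members, each padded with zeros. Every summand has rank at most $q$.

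Suppose that $x$ has affine dimension $d$, with repeated points allowed. Then $Z$ is rational in $x$. The space $K(x)=\mathsf{null}(H)=\mathsf{null}(Z^T)$ consists of the vectors $f=p+\rho$, where $p$ is affine and $\rho$ is orthogonal to all polynomials of degree at most two. We call $\rho=\rho(f)$ the *residual*.

A set $B$ of $q$ indices is *rigid* if no nonzero vector in $K(x)$ is supported on $B$. In that case the entries of $f\in K(x)$ outside $B$ are arbitrary and determine those in $B$. A neighborhood whose $q$ points outside another neighborhood form a rigid set is rigidly connected to it in the sense of [1, Definition 3.4].

**Lemma 2.1.** Suppose that $x$ takes exactly $q+d+1$ values, called sites, and that no nonzero polynomial of degree at most two vanishes at all of them. Then $f\in K(x)$ if and only if the averages of $f$ at the sites are the values of an affine function $p$, and then $\rho(f)=f-p$. If $B$ occupies $q$ distinct sites and the other $d+1$ sites are affinely independent, then $B$ is rigid.

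*Proof:* The polynomials of degree at most two give exactly the vectors that are constant at each site. This proves the first assertion. If $f\in K(x)$ is supported on $B$, then $p$ vanishes at the other $d+1$ sites. Thus $p=0$, all averages vanish, and $f=0$. ∎

In particular, for generic $x$ with $k\ge q+d+1$, every set of $q$ indices is rigid.

**The model.** Throughout, $d$ and $k$ are fixed and satisfy
$$n:=k-q-d-1\ge1,\qquad \gcd(k,q)=1. \tag{1}$$
For $d=1$, this says only that $k\ge4$. The points are
$$\tau_j=(t_j,y_j)\in\mathbb R\times[0,1]^{d-1},\qquad t_1=0.$$
The $y_j$ are uniform. The spacings $\xi_j=t_{j+1}-t_j>0$ have a common law with finite mean and a bounded density that is bounded away from zero on some interval. The spacings and the entries of the $y_j$ are independent, and we call them the *variables*.

Let $N=k+(M-1)q$. The *chain* consists of the windows
$$W_i=\{iq+1,\dots,iq+k\},\qquad 0\le i<M.$$
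Consecutive windows are almost surely rigidly connected in both directions. The stride $q$ is the largest for which this is possible.

Let $P_i$ be the padded projection for $W_i$, and let $\Phi_0=\sum_iP_i$. For a collection $\mathcal E$ of additional subsets of the sample, let $\Phi_{\mathcal E}$ be the alignment matrix of the chain together with $\mathcal E$. We write $\operatorname{gap}(\mathcal E)=\lambda_{d+2}(\Phi_{\mathcal E})$.

**The recurrence.** For $f\in\mathbb R^N$, define
$$g_j=g_j(f)=\det\big[\,1,\ \tau_l^T,\ f_l\,\big]_{l=j}^{j+d+1},\qquad 1\le j\le N-d-1.$$
On any run of consecutive generic points, the $g_j$ supported in that run are coordinates for vectors modulo affine functions. Thus $W_i$ carries the coordinates $g^{(i)}=(g_{iq+1},\dots,g_{iq+n+q})$. For $0\le i\le M$, the set $O_i=\{iq+1,\dots,iq+k-q\}$ carries the *state*
$$u_i=(g_{iq+1},\dots,g_{iq+n})^T\in\mathbb R^n.$$

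Let $Z_i$ be the matrix $Z$ of $W_i$, and put $r_i=Z_i^Tf|_{W_i}$. The first $q$ and the last $q$ indices of $W_i$ are rigid. Hence both $(u_i,r_i)$ and $(u_{i+1},r_i)$ are invertible linear functions of $g^{(i)}$. It follows that
$$u_{i+1}=A_iu_i+D_ir_i,\qquad A_i\in GL_n(\mathbb R). \tag{2}$$
All these matrices are fixed rational functions of the variables within $W_i$. We write $A(i,j)=A_{j-1}\cdots A_i$.

Reversing the order of a run and the sign of $t$ preserves the law of its variables. It also preserves the spaces $K$, and it reverses the list of the $g_j$ up to a common sign. With $J$ denoting the reversal matrix, we obtain
$$A(i,j)\ \text{ has the same law as }\ J\,A(i,j)^{-1}J. \tag{3}$$

**Lemma 2.2.** Let $Q\ne0$ be a polynomial of bounded degree in boundedly many variables, with coefficient norm $\|Q\|$. Then $\log(|Q|/\|Q\|)=O_\psi(1)$, uniformly in $Q$.

*Proof:* For one variable $\xi$, write $Q=c_0\prod_i(\xi-z_i)$. The norm $\|Q\|$ is comparable to $|c_0|\prod_i\max(1,|z_i|)$. Each ratio $|\xi-z|/\max(1,|z|)$ is at most $1+|\xi|$. For $s\le1/2$, it is smaller than $s$ with probability at most $C\sqrt s$. This follows from the density bound if $|z|\le s^{-1/2}$, and from Markov's inequality otherwise.

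For several variables, condition on all but one. Then apply induction to the coefficients of $Q$ as a polynomial in that variable. ∎

**Lemma 2.3.** With high probability, the following hold for all indices and all $f$.

(a) $\|A_i^{\pm1}\|\le N^C$ and $\|u_{i+1}-A_iu_i\|\le N^C\|P_if\|$.

(b) $N^{-C}\|P_if\|\le\|g^{(i)}\|\le N^C(\|u_i\|+\|P_if\|)$.

(c) Each functional $g_j$ has norm at most $N^C$. If $p$ is the affine interpolant of $f$ at the first $d+1$ points, then $|f_l-p(\tau_l)|\le N^C\max_{j\le l}|g_j|$. Consequently,
$$N^{-C}\|g\|\le\operatorname{dist}(f,\mathcal L)\le N^C\|g\|. \tag{4}$$

*Proof:* By Lemma 2.2 and a union bound, all shifts of a fixed rational function are at most $N^C$ in absolute value, with high probability. This gives (a), (b), the bound on the functionals, and $t_N\le N^C$.

Let $p_j$ interpolate $f$ at $\tau_j,\dots,\tau_{j+d}$. Then $p_{j+1}-p_j$ is $g_j$ times an affine function of $\tau-\tau_j$ whose coefficients are shifts of fixed rational functions. Summing over $j$ proves (c). ∎

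## 3. Transfer Matrices

### 3.1. Dependence on the Points

The *shape* of $O_i$ is the list of variables internal to $O_i$. For $b\ge k$, the matrix $A(i,i+b)$ depends on the shapes of $O_i$ and $O_{i+b}$ and on the variables between them, which we call *inner*. The inner variables affect no $A_l$ with $l<i$ or $l\ge i+b$.

**Theorem 3.1.** There is $b\ge k$ such that the differential of $A(0,b)$ with respect to the inner variables generically has rank $n^2$.

*Proof:* The matrix represents the continuation of $f$, modulo affine functions, from $O_0$ to $O_b$. The rank does not depend on the coordinates chosen at the two ends. By rationality, it suffices to find one sequence of points at which the continuation is defined and its differential has rank $n^2$. These points need not be ordered or distinct.

*Step 1: loops.* Label the points of a window by their indices modulo $k$, and put $B_a=\{a,\dots,a+q-1\}$ modulo $k$. Call a configuration *regular* if it has dimension $d$ and every $B_a$ is rigid.

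Passing to the next window replaces the points in one block $B_a$. This *move* from $x$ to $x'$ sends $f\in K(x)$ to the vector in $K(x')$ that agrees with $f$ outside $B_a$. Since $\gcd(k,q)=1$, every block occurs once in every $k$ steps. A step that repeats the old points acts as the identity. Thus every finite sequence of moves can be realized by a sequence of windows.

Fix a regular $x$. A *loop* $\omega$ is a sequence of regular windows from $x$ to $x$ whose number of steps is a multiple of $k$. It induces a map $F_\omega$ on the $n$-dimensional space $V$ of residuals in $K(x)$. Let $\mathfrak g_\omega$ be the space of all $F_\omega^{-1}\dot F_\omega$, with derivatives taken in the points between the first and last windows. For the loop $\omega$ followed by $\omega'$, this space contains
$$\mathfrak g_\omega+F_\omega^{-1}\mathfrak g_{\omega'}F_\omega. \tag{5}$$

Choose $\omega$ with $\mathfrak g=\mathfrak g_\omega$ of maximal dimension. After appending the reverse moves, we may assume that $F_\omega=I$. Maximality and (5) show that $\mathfrak g$ contains every $\mathfrak g_{\omega'}$. Applying (5) in the other order then shows that $\mathfrak g$ is invariant under conjugation by every $F_{\omega'}$.

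Call a rank-one projection $\Pi$, not necessarily orthogonal, *attainable* if some rational family of loops induces $I+(\lambda-1)\Pi$ with $\lambda$ nonconstant. Differentiation gives $\Pi\in\mathfrak g$. For $G\in\mathfrak g$, conjugate $G$ by these maps and take the coefficient of $\lambda^{-1}$. This gives $\Pi G(I-\Pi)\in\mathfrak g$. Since $\Pi G\Pi$ is a multiple of $\Pi$, we get $\Pi G\in\mathfrak g$. It therefore suffices to show that products of attainable projections span $\operatorname{End}(V)$.

We use one observation repeatedly. If a move changes only $x_j$ and $\rho_j(f)=0$, then the same residual is still orthogonal to the polynomials of degree at most two. Hence the affine part and the residual of $f$ are unchanged.

*Step 2: $d=1$.* Take $x=(0,\dots,0,1,-1)$, with $n+1$ zeros. By Lemma 2.1, every configuration with three sites is regular, and $V$ consists of the vectors with sum zero supported on $\{1,\dots,n+1\}$. For $j\le n+1$ and $s\ne0,1$, perform the moves
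$$x_j\to1,\qquad x_k\to s,\qquad x_j\to0,\qquad x_k\to-1.$$
This loop fixes every residual with $\rho_j=0$.

Let $v_j\in V$ equal $-n$ at $j$ and $1$ at the other $n$ indices at the site $0$. Starting from $v_j$, Lemma 2.1 gives the affine part $1+t$ after each of the first two moves. After each of the last two, the affine part is $(1+s)(t-1)/(s-1)$. The final residual is therefore
$$\Big(1+\frac{1+s}{s-1}\Big)v_j=\frac{2s}{s-1}\,v_j.$$
Thus $\Pi_j=v_j\rho_j/\rho_j(v_j)$ is attainable. Each product $\Pi_j\Pi_l$ is a nonzero multiple of $v_j\rho_l$, and these maps span $\operatorname{End}(V)$.

*Step 3: $d\ge2$.* Now $q\ge3$, and we take $x$ generic. The vectors of $K(x)$ supported on $B_a\cup B_{a+1}$ form a line, spanned by some $w_a$. Its entry at $a+q$ is nonzero, so $w_1,\dots,w_{k-q}$ form a basis of $K(x)$.

For $a<j<a+q$, move $x_j$ to $z$ using $B_a$, and move it back using $B_{a+1}$. The entries outside these two blocks do not change, and vectors with $\rho_j=0$ are fixed. The resulting map on $K(x)$ is therefore
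$$f\mapsto f+\beta(z)\rho_j(f)w_a,$$
with determinant $\lambda=1+\beta(z)\rho_j(w_a)$. This determinant is rational in $(x,z)$ and equals $1$ at $z=x_j$. It is defined whenever both configurations have dimension $d$, $B_a$ is rigid after the first move, and $B_{a+1}$ is rigid after the second.

To see that $\lambda\not\equiv1$, specialize to $q+d+1$ generic sites. There are $n+d$ indices outside $B_a\cup B_{a+1}$. Put $n$ of them, together with $j$, at a site $z_0$, and put the other $d$ at sites $z_1,\dots,z_d$. Give each of the remaining $q$ indices its own site, and take $z=z_1$. Both rigidity conditions hold by Lemma 2.1.

Let $v$ equal $-n$ at $j$, $1$ at the other indices at $z_0$, and $0$ elsewhere. After the first move, its affine part is $1$ at $z_0$ and vanishes at $z_2,\dots,z_d,x_{a+q}$. Its entry at $a$ is therefore nonzero. After the second move, the affine part $p$ vanishes at $z_1,\dots,z_d$ but not at $x_a$, so $p(z_0)\ne0$. The final residual is $(1-p(z_0))v$. Hence $\lambda=1-p(z_0)\ne1$.

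For generic $x$, it follows that $\rho_j(w_a)\ne0$ whenever $a<j<a+q$, and that
$$\Pi_a=\rho(w_a)\,\rho_{a+2}/\rho_{a+2}(w_a)$$
is attainable. Since $\rho_{a+2}(w_{a+1})\ne0$, each cyclically consecutive product $\Pi_a\Pi_{a+1}\cdots\Pi_{a'}$ is a nonzero multiple of $\rho(w_a)\rho_{a'+2}$. These maps span $\operatorname{End}(V)$. ∎

We fix this $b$ from now on.

### 3.2. Lyapunov Exponents

The sequence $(A_i)$ is stationary and ergodic, and $\log\|A_i^{\pm1}\|=O_\psi(1)$ by Lemma 2.2. By the subadditive ergodic theorem [15], the limits
$$\gamma_a=\lim_{L\to\infty}L^{-1}\log\sigma_a(A(0,L))$$
exist almost surely and in mean.

We use the following theorem of Gol'dsheid and Margulis [16]. Let independent, identically distributed matrices $G_i\in GL_n(\mathbb R)$ satisfy $\mathbb E\log^+\|G_i^{\pm1}\|<\infty$. If their support generates a Zariski dense subgroup of $GL_n$, then their $n$ Lyapunov exponents are distinct.

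**Lemma 3.1.** We have $\gamma_1>\dots>\gamma_n$ and $\gamma_a=-\gamma_{n+1-a}$. If $n$ is odd, put $a_*=(n+1)/2$ and $Y_L=\log\sigma_{a_*}(A(0,L))$. Then $Y_L$ has a symmetric law, and there is $\delta>0$ such that
$$\mathbb P(Y_L\ge\delta\sqrt L)=\mathbb P(Y_L\le-\delta\sqrt L)\ge\tfrac14$$
for all large multiples $L$ of $b$.

*Proof:* Both symmetry assertions follow from (3).

Let $T_p=A(pb,(p+1)b)$, and let $\zeta_p$ be the shape of $O_{pb}$. The $\zeta_p$ are independent. Given them, the $T_p$ are independent, and the law of $T_p$ depends only on $(\zeta_p,\zeta_{p+1})$.

Apply Theorem 3.1 and the inverse function theorem at a generic point near which the joint density is bounded below. We obtain sets $U,U'$ of positive probability and a ball in $GL_n(\mathbb R)$ with the following property. For $(\zeta_p,\zeta_{p+1})\in U\times U'$, the conditional law of $T_p$ dominates a fixed multiple of Lebesgue measure on that ball. It therefore dominates $\theta$ times the law of $e^\eta G$, for some $0<\theta<1$. Here $G$ is uniform on a smaller ball, and $\eta=\pm\eta_0$ has an independent fair sign, with $\eta_0>0$ small.

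We may now generate the sequence as follows. If $p$ is even and $(\zeta_p,\zeta_{p+1})\in U\times U'$, declare $p$ *fresh* with probability $\theta$. At a fresh index, use an independent copy $T_p=e^{\eta_p}G_p$. Draw every other $T_p$ from the remaining conditional law. Even indices are fresh independently, with a fixed positive probability.

Given that $p$ is fresh, $\zeta_p$, $\zeta_{p+1}$ and $T_p$ are independent. Hence the products from one fresh index to just before the next are independent and identically distributed. They have finite logarithmic moments, because their lengths are geometric and conditioning on the fresh set changes the law of each $T_p$ by a bounded density. Their law is absolutely continuous because of the independent factor $G_p$, so its support is Zariski dense. Their exponents are a common positive multiple of the $\gamma_a$. By [16], the $\gamma_a$ are distinct.

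Finally, scalars commute with all the matrices. Conditional on everything except the signs, $Y_L$ is therefore a constant plus $\sum\eta_p$, summed over the fresh $p<L/b$. With high probability there are at least $cL$ terms. The bound on the largest binomial probability gives
$$\mathbb P(|Y_L|<\delta\sqrt L)\le C\delta+o(1).$$
Choose $\delta$ small and use symmetry. ∎

### 3.3. Growth Along the Chain

Put $X_a(i,j)=\log\|\wedge^aA(i,j)\|$ and $X_0=0$, so that $\log\sigma_a=X_a-X_{a-1}$.

**Lemma 3.2.** Let $v$ be a unit vector determined by the variables up to the end of $O_i$. Uniformly in $v$ and in $h\le i\le j$,
$$\log\|\wedge^aA(i,j)v\|=X_a(i,j)+O_\psi(1), \tag{6}$$
$$X_a(h,j)=X_a(h,i)+X_a(i,j)+O_\psi(1). \tag{7}$$

*Proof:* If $j-i\le b$, both terms in (6) are $O_\psi(1)$. Otherwise, let $w$ be a top right singular vector of $\wedge^aA(i+b,j)$. Then
$$0\le X_a(i,j)-\log\|\wedge^aA(i,j)v\|\le X_a(i,i+b)-\log|w^T(\wedge^aA(i,i+b))v|.$$
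Neither $v$ nor $w$ depends on the inner variables of $A(i,i+b)$.

Write $\wedge^aA(i,i+b)=\mathbf Q/Q_0$, with polynomial entries and a scalar polynomial denominator. Expand the entries of $\mathbf Q$ in the inner variables. Let their coefficient vectors be the columns of a matrix $\Gamma$, which is polynomial in the two end shapes.

The $a\times a$ minors are linearly independent functions on every open set of matrices. By Theorem 3.1, $\det(\Gamma^T\Gamma)$ is therefore a nonzero polynomial. Lemma 2.2, applied to this determinant and to $\|\Gamma\|_F^2$, shows that the logarithms of the extreme singular values of $\Gamma$ are $O_\psi(1)$. The coefficient norm of $w^T\mathbf Qv$ lies between these two singular values. Applying Lemma 2.2 conditionally to $w^T\mathbf Qv$, and also to $Q_0$, proves (6).

The upper bound in (7) is submultiplicativity. For the lower bound, take $v$ in (6) to be a top left singular vector of $\wedge^aA(h,i)$. ∎

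Write $A(0,i)=Q_iR_i$, where $Q_i$ is orthogonal and $R_i$ is upper triangular with diagonal entries $e^{S_1(i)},\dots,e^{S_n(i)}$.

**Lemma 3.3.** (a) For every $\varepsilon>0$, with high probability,
$$|S_a(j)-S_a(i)-\gamma_a(j-i)|\le\varepsilon(j-i)+C\log N$$
for all $a$ and all $0\le i\le j\le M$.

(b) If $n$ is odd and $R\ge1$, then $\{0,\dots,M\}$ has a random partition into $\nu$ intervals such that $S_{a_*}$ oscillates by at most $R$ on each, and $\mathbb E(\nu-1)\le CM/R^2$.

*Proof:* Apply (6) to the wedges of the first $a$ and the first $a-1$ columns of $Q_i$. This gives
$$S_a(j)-S_a(i)=\log\sigma_a(A(i,j))+O_\psi(1). \tag{8}$$
Let $\mathcal F_i$ be generated by $(\xi_l,y_l)_{l\le iq}$. The matrix $A(i,j)$ is independent of $\mathcal F_i$. Since (6) is uniform in $v$, (8) also holds conditionally on $\mathcal F_i$.

(a) Fix $L\ge k$ so large that $\Delta_i=S_a(i+L)-S_a(i)-\gamma_aL$ satisfies
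$$|\mathbb E(\Delta_i\mid\mathcal F_i)|\le\varepsilon L-1.$$
Its conditional exponential moments are uniformly bounded near zero. Hence, for some $\theta>0$,
$$\mathbb E\big(e^{\theta(\pm\Delta_i-\varepsilon L)}\mid\mathcal F_i\big)\le1.$$
Moreover, $\Delta_i$ is $\mathcal F_{i+2L}$-measurable. Every sum $\sum_{l<p}(\pm\Delta_{i+2lL}-\varepsilon L)$, with a fixed sign, therefore exceeds $C\log N$ with probability at most $N^{-\theta C}$. Take a union bound over $i$, $p$ and the sign. Any increment of $S_a$ splits into two interlaced sums of this kind and fewer than $L$ single steps. Each single step is $O(\log N)$ by Lemma 2.3(a).

(b) Let $L'=\lfloor(L-k)/2\rfloor$. By (7), $X_a(0,L)$ is a sum of two independent copies of $X_a(0,L')$, up to $O_\psi(1)$. Let $v_p(L)$ be the $p$-th moment norm of $X_a(0,L)-\mathbb EX_a(0,L)$. Then
$$v_2(L)\le\sqrt2\,v_2(L')+C,\qquad v_4(L)\le2^{1/4}v_4(L')+6^{1/4}v_2(L')+C.$$
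Iterating gives $v_2(L),v_4(L)\le C\sqrt L$. Since $\mathbb EY_L=0$, (8) yields
$$\mathbb E|S_{a_*}(j)-S_{a_*}(i)|^4\le C(j-i)^2.$$

By dyadic decomposition, the fourth moment norm of the oscillation on an interval of length $L$ is at most
$$C\sum_{2^l\le L}(L/2^l)^{1/4}2^{l/2}\le C\sqrt L.$$
Starting from $\{0,\dots,M\}$, repeatedly bisect any interval whose oscillation exceeds $R$. The expected number of bisections is at most
$$\sum_{L\text{ dyadic}}\frac{CM}{L}\min\Big(1,\frac{CL^2}{R^4}\Big)\le\frac{CM}{R^2}.\qquad∎$$

## 4. Additional Neighborhoods

Throughout this section we use the model of Section 2 and work on the event of Lemma 2.3. The next two lemmas give upper and lower bounds on the gap, respectively.

**Lemma 4.1.** Suppose that $u_{i+1}=A_iu_i$ for $h\le i<h'$. There is a vector $f$ with the states $u_h,\dots,u_{h'}$ such that $g_j=0$ unless $hq<j\le h'q+n$, and
$$f^T\Phi_0f\le N^C(\|u_h\|^2+\|u_{h'}\|^2).$$
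The last term may be omitted if $h'=M$.

*Proof:* Determine $g^{(i)}$ from $u_i$ and $r_i=0$ for $h\le i<h'$, and set all other $g_j$ to zero. Then $P_if=0$ for $h\le i<h'$. For $i<h$, every nonzero entry of $g^{(i)}$ belongs to $u_h$. For $i\ge h'$, it belongs to $u_{h'}$. Now use Lemma 2.3(b). ∎

**Lemma 4.2.** For any $f$, put $z_i=Q_i^Tu_i$. For all $h$, $j$ and $a$,
$$|z_j(a)|\le e^{S_a(j)-S_a(h)}|z_h(a)|+N^C\sum_i e^{S_a(j)-S_a(i)}\Big(\|P_if\|+\sum_{a'>a}|z_i(a')|\Big), \tag{9}$$
where the sum runs over $\min(h,j)\le i<\max(h,j)$.

*Proof:* The matrix $Q_{i+1}^TA_iQ_i$ is upper triangular, with diagonal entries $e^{S_a(i+1)-S_a(i)}$. Both it and its inverse have norm at most $N^C$. In these coordinates, the $a$-th row of (2) is a scalar recurrence. Solve it from $h$ to $j$ and apply Lemma 2.3(a). ∎

### 4.1. Completion Inside One Window

The following theorem covers the nested construction [1, (21)], for every choice of the window and of the order of deletion.

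**Theorem 4.1.** Assume (1) with $n\ge2$. Let $\Lambda_{\rm loc}$ be the maximum of $\operatorname{gap}(\mathcal E)$ over all collections $\mathcal E$ whose members lie in a common window. Then $\gamma:=\gamma_1>0$, and
$$M^{-1}\log\Lambda_{\rm loc}\longrightarrow-\gamma\quad\text{in probability}.$$

*Proof:* Lemma 3.1 gives $\gamma_1>\gamma_n=-\gamma_1$, so $\gamma>0$.

For the upper bound, reflection lets us restrict attention to windows $W_i$ with $i\le M/2$. Apply Lemma 4.1 with $h=\lceil M/2\rceil+k$ and $h'=M$, taking $u_h$ to be a top right singular vector of $A(h,M)$. The resulting $f$ is affine on each of those windows, so $f^T\Phi_{\mathcal E}f\le N^C$ for every such $\mathcal E$. By (4),
$$\operatorname{gap}(\mathcal E)\le N^C\|A(h,M)\|^{-2}=e^{-(\gamma+o(1))M}.$$

For the lower bound, let $\phi_j$ be a unit vector proportional to the functional $g_j$. By [1, Proposition 4.1], the neighborhood $I_j=\{j,\dots,j+d+1\}$ contributes $\phi_j\phi_j^T$ to the alignment matrix. Take $h=\lfloor M/2\rfloor$ and $\mathcal E=\{I_{hq+1},\dots,I_{hq+n}\}$. For any $f$, put $s^2=f^T\Phi_{\mathcal E}f$. Then $\|u_h\|\le N^Cs$.

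Since $|\gamma_a|\le\gamma$, Lemma 3.3(a) and downward induction on $a$ in (9) give
$$|z_j(a)|\le N^Ce^{(\gamma+\varepsilon)|j-h|}s.$$
Lemma 2.3(b) and (4) now yield $\operatorname{gap}(\mathcal E)\ge N^{-C}e^{-(\gamma+\varepsilon)M}$ with high probability, for every $\varepsilon>0$. ∎

**Remark 4.1.** On the same windows, the LTSA quadratic form is the sum of the squared distances from $f|_{W_i}$ to the affine functions. By Lemma 2.3(c), it is at least $N^{-C}\|g\|^2$. Thus LTSA has gap at least $N^{-C}$ with no additional neighborhoods.

### 4.2. Arbitrary Completions

Let $\Lambda(m)$ be the maximum of $\operatorname{gap}(\mathcal E)$ over all collections of at most $m$ subsets. These subsets may have any size and location, and may be chosen after seeing the sample.

**Theorem 4.2.** Assume (1).

(a) If $n$ is even, then $\Lambda(n)\ge N^{-C}$ with high probability.

(b) If $n$ is odd, then for every $\varepsilon>0$ there are $c,C>0$ such that, for all large $M$ and each $n\le m\le M$,
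$$N^{-C}e^{-C\sqrt{N/m}}\le\Lambda(m)\le N^Ce^{-c\sqrt{N/m}}$$
with probability at least $1-\varepsilon$. In particular, order $N/\log^2N$ additional neighborhoods are necessary and sufficient for a polynomial lower bound on the gap.

*Proof: Upper bound in (b).* Choose a large integer $\kappa$ depending on $\varepsilon$. Let $L$ be the largest multiple of $b$ with $\kappa m(2L+2k)\le M$. If there is no such $L$ large enough for Lemma 3.1, then $N/m$ is bounded and the claim follows from $\Lambda(m)\le k+m$. Otherwise $L\ge cN/m$.

Consider the $\kappa m$ segments $[h,h']$ with $h'=h+2L+k$ and $h=0,\,2L+2k,\,\dots$. Call a segment *good* if
$$\sigma_{a_*}(A(h,h+L))\ge e^{\delta\sqrt L}\quad\text{and}\quad\sigma_{a_*}(A(h'-L,h'))\le e^{-\delta\sqrt L}.$$
All these matrices depend on disjoint sets of variables. Thus the segments are good independently, each with probability at least $1/16$. For large $\kappa$, Chebyshev's inequality gives at least $qm+1$ good segments with probability at least $1-\varepsilon/3$.

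On a good segment, each of $A(h,h+L)^{-1}$ and $A(h+L,h')$ has norm at most $N^Ce^{-\delta\sqrt L}$ on a subspace of dimension $a_*$. Since $2a_*>n$, these two subspaces share a unit vector. Use it as the state $u_{h+L}$ in Lemma 4.1. We obtain $f$ with
$$\|g(f)\|\ge1,\qquad f^T\Phi_0f\le N^Ce^{-2\delta\sqrt L}.$$

The vectors $g(f)$ from different segments have disjoint supports. By Cauchy–Schwarz and (4), every nontrivial combination $f$ of these test vectors lies outside $\mathcal L$ and satisfies
$$f^T\Phi_0f\le N^Ce^{-2\delta\sqrt L}\operatorname{dist}(f,\mathcal L)^2.$$
Any $m$ additional neighborhoods impose at most $qm$ linear conditions. Some nontrivial combination satisfies all of them, which proves the upper bound.

*Lower bounds.* If $n$ is even, put $m=n$ and $R=0$. If $n$ is odd, take $R=C\sqrt{N/m}$ with $C$ large. Since $m-n+1\ge m/n$, Lemma 3.3(b) and Markov's inequality give $\nu-1\le m-n$ with probability at least $1-\varepsilon/3$.

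Impose the following linear conditions on $f$:

- $z_0(a)=0$ for each $a$ with $\gamma_a<0$;
- $z_M(a)=0$ for each $a$ with $\gamma_a>0$;
- if $n$ is odd, $z_h(a_*)=0$ at the left endpoint $h$ of each of the $\nu$ intervals.

By Lemma 3.1, every $a$ is covered, and there are at most $m$ conditions. Apply (9), starting in each case where the coordinate vanishes. For $\gamma_a\ne0$, all exponential factors are at most $N^C$, by Lemma 3.3(a) with tolerance less than $|\gamma_a|$. For $a=a_*$, they are at most $e^R$.

Downward induction on $a$ gives $\max_j\|u_j\|\le N^Ce^R(f^T\Phi_0f)^{1/2}$. By Lemma 2.3 and the Courant–Fischer theorem,
$$\mu:=\lambda_{d+2+m}(\Phi_0)\ge N^{-C}e^{-2R}. \tag{10}$$

It remains to choose actual neighborhoods, which we do by the usual maximal-volume argument. Let $F\subset\mathcal L^\perp$ be spanned by the $m$ lowest eigenvectors of $\Phi_0$ on $\mathcal L^\perp$. By Lemma 2.3(c), $\|f\|\le N^C\max_j|\phi_j^Tf|$ on $F$. Choose a set $\mathcal J$ of $m$ indices that maximizes the absolute determinant of the functionals $\phi_j^T|_F$. By Cramer's rule, every $\phi_j^T|_F$ is a combination of the chosen functionals with coefficients of absolute value at most one. Hence
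$$\|f\|\le N^C\max_{j\in\mathcal J}|\phi_j^Tf|\qquad(f\in F).$$

Take $\mathcal E=\{I_j:j\in\mathcal J\}$. Write $f\in\mathcal L^\perp$ as $f'+f''$, with $f'\in F$ and $f''\perp F$. Then
$$\|f''\|^2\le\mu^{-1}f^T\Phi_0f,\qquad \|f'\|\le N^C\Big(\max_{j\in\mathcal J}|\phi_j^Tf|+\|f''\|\Big).$$
Since $\mu\le k$, we obtain $\operatorname{gap}(\mathcal E)\ge N^{-C}\mu$. Together with (10), this proves (a) and completes (b). ∎

### 4.3. Inexact Local Coordinates

We next show that the small gap affects the recovered coordinates.

**Theorem 4.3.** Assume (1) with $n\ge2$, and add to the chain a full spanning collection with union $W_0$. Form its alignment matrix $\Psi$ from exact local coordinates, with one exception: in $W_1$, increase the first coordinate of the last point by $\alpha=e^{-\gamma M/2}$.

With high probability, $\mathsf{null}(\Psi)$ has dimension $d+1$. It is spanned by the constant vector, the $d-1$ coordinates of $y$, and a unit vector $f$ such that, for every fixed $0<\varepsilon<1$,
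$$\sum_{j\le(1-\varepsilon)N}f_j^2\longrightarrow0\quad\text{in probability}.$$
For $d=1$, the correlation between the recovered and true coordinates tends to zero in probability.

*Proof:* Since $\alpha\to0$, the last $q$ indices of the perturbed window remain rigid with high probability. A null vector is affine on $W_0$, and each affine function on $W_0$ has a unique continuation along the chain. The constant and the coordinates of $y$ continue as themselves.

The function $t$ continues as $t+\alpha\varphi$. Here $\varphi$ is the indicator of the index $k+q$ on $W_0\cup W_1$, and $P_i\varphi=0$ for $i\ge2$. The state $u_2(\varphi)$ is almost surely nonzero and depends only on the shape of $O_2$. By (6), $\|u_M(\varphi)\|=e^{(\gamma+o(1))M}$. Hence $\|\varphi\|\ge e^{(\gamma-o(1))M}$.

On the other hand, $i^{-1}\log\|A(2,i)\|\to\gamma$ almost surely. Lemma 2.3(b) and (c) therefore give
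$$\max_{j\le(1-\varepsilon)N}|\varphi_j|\le e^{((1-\varepsilon)\gamma+o(1))M}.$$
Also $\|t\|\le N^C=o(\alpha\|\varphi\|)$. Normalizing $t+\alpha\varphi$ gives the required $f$.

By the law of large numbers, the normalized constant vector and the centered, normalized vector $t$ each have norm $O(\sqrt\varepsilon)$ on the last $\varepsilon N$ indices. Since $\varepsilon$ is arbitrary, $f$ is asymptotically orthogonal to both. ∎

In this theorem, $\lambda_{d+1}(\Psi)=0<\lambda_{d+2}(\Psi)$. The eigenvalue ratio examined in [1, Section 5] is thus infinite, although the recovered coordinates are wrong.

## 5. Examples

**Example 5.1.** Take $N$ independent uniform points on an interval. After sorting and rescaling, their spacings may be represented as independent exponential variables. Rescaling does not change an alignment matrix [1, Lemma 3.3], so our model applies.

Every $k$-nearest neighborhood that includes its center is a window. Adding the missing windows and one nested sequence gives a full spanning collection of $N-2$ neighborhoods. This is the smallest possible number, since each contributes rank at most one. For $k\ge5$, its gap is exponentially small. For even $k$, including the values $12$, $16$ and $20$ used in [1], no choice of $o(N/\log^2N)$ further neighborhoods gives a polynomial gap.

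**Example 5.2.** Let $d=1$, let $k\ge5$ be odd, and let the spacings be uniform on $[1,1+\eta]$, where $0<\eta<2/(k-1)$. The distinct $k$-nearest neighborhoods are then exactly the windows.

The Hessian row of a window is proportional to the values of its quadratic orthogonal polynomial, whose zeros lie strictly between the endpoints. By compactness, its first and last entries are uniformly bounded away from zero. Thus all rigid connections along the chain hold with a uniform margin, and the sample can be arbitrarily close to equispaced. Theorem 4.1 still applies, so a uniform margin in these connections does not give a polynomial gap either.

## 6. Conclusion

On the chains considered here, the conditions of Ye and Zhi determine the null space but allow an exponentially small gap. When $k-\binom{d+2}{2}$ is even, a bounded number of well-placed neighborhoods gives a polynomial gap. When it is odd, the number required is of order $N/\log^2N$.

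These results concern fixed $k$. For $d\ge2$, they concern thin tubes and require $\gcd(k,d(d+1)/2)=1$. They do not show that Algorithm 4.1 of [1] fails, since that algorithm may insert nested subsets throughout the sample. They do show that a stability proof for it must use more than rigid connectivity and the existence of a full spanning subcollection.

## References

[1] Q. Ye, W. Zhi, Discrete Hessian Eigenmaps method for dimensionality reduction, J. Comput. Appl. Math. 278 (2015) 197–212.

[2] D. Donoho, C. Grimes, Hessian eigenmaps: Locally linear embedding techniques for high-dimensional data, Proc. Natl. Acad. Sci. USA 100 (2003) 5591–5596.

[3] Z. Zhang, H. Zha, Principal manifolds and nonlinear dimensionality reduction via tangent space alignment, SIAM J. Sci. Comput. 26 (2004) 313–338.

[4] C.-K. Li, R.-C. Li, Q. Ye, Eigenvalues of an alignment matrix in nonlinear manifold learning, Commun. Math. Sci. 5 (2007) 313–329.

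[5] Q. Ye, W. Zhi, Eigenvalue bounds for an alignment matrix in manifold learning, Linear Algebra Appl. 436 (2012) 2944–2962.

[6] D. Ting, M. I. Jordan, On nonlinear dimensionality reduction, linear smoothing and autoencoding, arXiv:1803.02432.

[7] L. Lin, C.-W. Chen, A new locally linear embedding scheme in light of Hessian eigenmap, arXiv:2112.09086.

[8] F. J. Dyson, The dynamics of a disordered linear chain, Phys. Rev. 92 (1953) 1331–1338.

[9] M. Kotowski, B. Virág, Dyson's spike for random Schroedinger operators and Novikov–Shubin invariants of groups, arXiv:1602.06626.

[10] P. W. Brouwer, C. Mudry, B. D. Simons, A. Altland, Delocalization in coupled one-dimensional chains, Phys. Rev. Lett. 81 (1998) 862–865.

[11] P. W. Brouwer, C. Mudry, A. Furusaki, Density of states in coupled chains with off-diagonal disorder, arXiv:cond-mat/9904200.

[12] J. Shapiro, Incomplete localization for disordered chiral strips, arXiv:2108.10978.

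[13] P. Ney, E. Nummelin, Markov additive processes I. Eigenvalue properties and limit theorems, Ann. Probab. 15 (1987) 561–592.

[14] J. Schenker, Eigenvector localization for random band matrices with power law band width, Comm. Math. Phys. 290 (2009) 1065–1097.

[15] J. F. C. Kingman, Subadditive ergodic theory, Ann. Probab. 1 (1973) 883–909.

[16] I. Ya. Gol'dsheid, G. A. Margulis, Lyapunov indices of a product of random matrices, Russian Math. Surveys 44:5 (1989) 11–71.
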